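# The Exact Conservatism of Quadratic Stability for LPV Input-Output Models: with Application to Robust Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic stability is the standard stability certificate for discrete-time linear parameter-varying input-output (LPV-IO) models, but the known bounds on its conservatism grow with the model order or with the number of vertex models. In this paper, the worst-case conservatism is determined exactly. The models have $p$ outputs and order $n$, and their coefficients are continuous functions of the current value of a scheduling signal that varies arbitrarily in a compact set. Quadratic stability is known to mean that a suitably transformed coefficient function has gain below one. It is shown that every model with decay rate below $\lambda\le 1$ admits such a transformation with squared gain below $p(\lambda^2+\dots+\lambda^{2n})$, and that this bound is optimal for all $p$, $n$ and $\lambda$. Consequently, the best rate certified by a quadratic Lyapunov function exceeds the true rate by at most the factor $\kappa$ that solves $p(\kappa^{-2}+\dots+\kappa^{-2n})=1$. This factor is attained, and it is smaller than $\sqrt{p+1}$ for *every* order. As applications, an order-independent error bound is obtained for scheduling-dependent Lyapunov functions, and linear state feedback is shown to come within a factor $\sqrt{p+1}$ of the decay rate of any causal controller that does not measure the current scheduling value.

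## I. Introduction

Linear parameter-varying (LPV) models describe nonlinear and time-varying dynamics by linear equations whose coefficients depend on a scheduling signal [1]. In identification, the input-output (IO) form is attractive because its order can be raised until the data are explained. Such models typically have many lags and few outputs.

Stability of an LPV-IO model is usually guaranteed by imposing quadratic stability (QS), i.e., the existence of one quadratic Lyapunov function for all scheduling values [2]. Kon et al. [3], [4] showed that QS is a small-gain condition on a transformed coefficient function, and obtained from this an unconstrained parameterization of all QS models. They point out that stable models which are not QS fall outside this parameterization. This raises the question of how much is lost.

For unstructured state-space models, the answer is classical. The true decay rate is the joint spectral radius [5]. In state dimension $d$, the best rate certified by a quadratic Lyapunov function exceeds it by a factor of at most $\sqrt d$, which is sharp [6], [7]. For $m$ vertex matrices, the factor is also at most $\sqrt m$ [8]. The guarantees for polynomial and multiple Lyapunov functions likewise deteriorate with $d$ or $m$ [9], [10]. Dimension reductions are available when the matrices themselves have low rank [11], but the companion matrices of a high-order IO model do not. Robust stability has also been deduced from mean-square stability, with margins that depend on the size and number of the uncertainty directions [12].

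For a single-output model of order $n$ with general coefficient functions, these results leave open a loss of $\sqrt n$. In this paper, the loss is shown to be less than $\sqrt2$. The reason is that the scheduling affects only the newest output, whereas the remaining states are merely shifted. Under random scheduling, this structure yields a bound on the *average* gain of the transformed coefficients of [3]. A fixed-point argument then selects a scheduling distribution for which the average gain is also the *largest* gain.

The main contribution is the exact worst-case conservatism of QS under arbitrary scheduling, for every order and every number of outputs. It is divided into the following parts.

- **C1)** A converse of the small-gain condition of [3], with the optimal gain for each decay rate up to one (Sections IV-A to IV-C).
- **C2)** The exact worst-case ratio of the quadratic rate to the true rate. It is below $\sqrt{p+1}$, and it contains the bound $\sqrt d$ of [6], [7] as the first-order case (Section IV-D).
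- **C3)** Order-independent guarantees for scheduling-dependent Lyapunov functions and for robust linear state feedback (Section V).

*Notation:* $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm. For symmetric $X$, $X\succ0$ and $X\succeq0$ denote positive definiteness and semidefiniteness, and $|x|_X^2=x^\top Xx$. The pseudoinverse of $X$ is $X^+$, and $(x,u)$ is a stacked column vector.

## II. Problem Formulation

The LPV-IO model with output $y_k\in\mathbb R^p$, input $u_k\in\mathbb R^{n_u}$ and order $n\ge1$ is

$$y_k=-\sum_{i=1}^{n}a_i(\rho_k)y_{k-i}+\sum_{i=0}^{n_b-1}b_i(\rho_k)u_{k-i}.\tag{1}$$

Throughout, the coefficient functions are continuous on a nonempty compact set $\mathbb P$, and every sequence $\rho_k\in\mathbb P$ is an allowed scheduling signal. A finite $\mathbb P$ gives a switched model.

For $u=0$, the state $x_k=(y_{k-1},\dots,y_{k-n})$ satisfies

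$$x_{k+1}=A(\rho_k)x_k,\qquad A(\rho)=F-GK(\rho),\tag{2}$$

where $K=[a_1\ \cdots\ a_n]$, $F$ is the block down-shift, and $G=[I_p\ 0]^\top$.

It takes no extra effort to let $(F,G)$ in (2) be any controllable pair, with $F\in\mathbb R^{d\times d}$ and $G\in\mathbb R^{d\times p}$ of full column rank. Define

$$\mathcal U_0=\{0\},\quad \mathcal U_{j+1}=\operatorname{im}G+F\mathcal U_j,\quad p_j=\dim\mathcal U_j-\dim\mathcal U_{j-1}\le p.\tag{3}$$

Let $n$ be the first index with $\mathcal U_n=\mathbb R^d$, and set

$$\beta(\lambda)=\sum_{j=1}^n p_j\lambda^{2j}.\tag{4}$$

For model (1), $d=pn$ and $p_1=\dots=p_n=p$.

**Definition 1.** Let $\Phi_k=A(\rho_{k-1})\cdots A(\rho_0)$ and $\Phi_0=I$. The true, quadratic and mean-square rates of (2) are

$$\begin{aligned}
\lambda_*&=\lim_{k\to\infty}\ \max_{\rho_0,\dots,\rho_{k-1}}\|\Phi_k\|^{1/k},\\
\lambda_{\rm q}&=\inf\{\gamma>0:\ \exists P\succ0,\ A^\top(\rho)PA(\rho)\preceq\gamma^2P\ \ \forall\rho\in\mathbb P\},\\
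\lambda_{\rm ms}&=\sup_\mu\ \lim_{k\to\infty}\big(\mathbb E_\mu\|\Phi_k\|^2\big)^{1/(2k)}.
\end{aligned}$$

In the last line, $\rho_0,\rho_1,\dots$ are independent with a common finitely supported distribution $\mu$ on $\mathbb P$. The model is called *stable* if $\lambda_*<1$, and *QS* if $\lambda_{\rm q}<1$.

The limits exist by submultiplicativity, and $\lambda_*<1$ is uniform exponential stability. Directly from the definitions,

$$\lambda_{\rm ms}\le\lambda_*\le\lambda_{\rm q}.\tag{5}$$

The aim is to find how far a stable model can be from QS, measured both by the rate $\lambda_{\rm q}$ and by the gain introduced in the next section.

## III. Quadratic Stability as a Small-Gain Condition

This section recalls the characterization of QS from [3]. For $X\succ0$, let

$$H_X=G^\top XG,\qquad K_X=H_X^{-1}G^\top XF,\qquad \mathcal R(X)=F^\top XF-K_X^\top H_XK_X .$$

Completion of squares gives

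$$A^\top(\rho)XA(\rho)=\mathcal R(X)+(K(\rho)-K_X)^\top H_X(K(\rho)-K_X),\tag{6}$$

$$|x|^2_{\mathcal R(X)}=\min_{v\in\mathbb R^p}|Fx+Gv|_X^2.\tag{7}$$

A matrix $P\succ0$ is called *admissible* if $W_P=P-\mathcal R(P)\succ0$. For admissible $P$, the transformed coefficient function is

$$M_P(\rho)=H_P^{1/2}\,(K(\rho)-K_P)\,W_P^{-1/2},\tag{8}$$

and (6) becomes

$$A^\top(\rho)PA(\rho)-\mathcal R(P)=W_P^{1/2}M_P^\top(\rho)M_P(\rho)W_P^{1/2}.\tag{9}$$

**Lemma 2** ([3])**.** *Model (2) is QS if and only if $\max_\rho\|M_P(\rho)\|<1$ for some admissible $P$.*

*Proof.* By compactness, QS holds if and only if some $P\succ0$ satisfies $P-A^\top(\rho)PA(\rho)\succ0$ for all $\rho$. Such a $P$ is admissible by (6). For every admissible $P$, (9) gives $P-A^\top PA=W_P^{1/2}(I-M_P^\top M_P)W_P^{1/2}$. ∎

A gain below one is thus sufficient for stability. The next section finds the gain bound that is necessary.

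## IV. A Sharp Converse Small-Gain Theorem

This section establishes contributions C1 and C2. First, a Lyapunov matrix is reweighted along the subspaces (3). Second, this reweighting is applied to the Lyapunov matrix of a suitably randomized model. Third, the resulting bound is shown to be optimal.

### A. Reweighting a Lyapunov Matrix

For $X\succeq0$ and $j\ge0$, define $X_{[j]}\succeq0$ by

$$|x|^2_{X_{[j]}}=\min_{z\in\mathcal U_j}|x+z|_X^2.\tag{10}$$

This is a Schur complement, or shorted matrix [13]. It vanishes on $\mathcal U_j$ and depends continuously on $X\succ0$. In particular, $X_{[0]}=X$ and $X_{[j]}=0$ for $j\ge n$. Two further properties are

$$(X+Y)_{[j]}\succeq X_{[j]}+Y_{[j]},\qquad \mathcal R(X)_{[j]}=F^\top X_{[j+1]}F.\tag{11}$$

The first holds for $X,Y\succeq0$, since the minimum of a sum is at least the sum of the minima. The second holds for $X\succ0$, by (7) and $\mathcal U_{j+1}=\operatorname{im}G+F\mathcal U_j$.

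Fix $0<\lambda\le1$, write $q=\lambda^2$, and define

$$\mathcal T(X)=\sum_{j\ge0}w_jX_{[j]},\qquad w_0=1,\quad w_j=q^{-j}-q^{1-j}\ \ (j\ge1).\tag{12}$$

The sum is finite and its weights are nonnegative.

**Lemma 3.** *Let $X\succ0$ satisfy $C:=qX-\mathcal R(X)\succ0$. Then $P=\mathcal T(X)$ is admissible, $H_P=H_X$, $K_P=K_X$, and*

$$\operatorname{tr}(W_P^{-1}C)\le\beta(\lambda).$$

*Proof.* Write $P=X+Y$ with $Y=\sum_{j\ge1}w_jX_{[j]}\succeq0$. Since $\operatorname{im}G\subseteq\mathcal U_j$ for $j\ge1$, it holds that $YG=0$. Hence $P\succ0$, $H_P=H_X$ and $K_P=K_X$. By (7),

$$\mathcal R(P)=\mathcal R(X)+F^\top YF=F^\top\Big(X_{[1]}+\sum_{j\ge1}w_jX_{[j]}\Big)F.$$

The weights satisfy $1+w_1=q^{-1}w_0$ and $w_{j+1}=q^{-1}w_j$ for $j\ge1$. The second property in (11) therefore gives

$$\mathcal R(P)=q^{-1}\sum_{j\ge0}w_jF^\top X_{[j+1]}F=q^{-1}\mathcal T(\mathcal R(X)).\tag{13}$$

The map $\mathcal T$ is positively homogeneous, and it is superadditive by the first property in (11). Thus

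$$qP=\mathcal T(\mathcal R(X)+C)\succeq\mathcal T(\mathcal R(X))+\mathcal T(C)=q\mathcal R(P)+\mathcal T(C).$$

It follows that $W_P\succeq q^{-1}\mathcal T(C)\succ0$, so $P$ is admissible.

To bound the trace, choose a basis of $\mathbb R^d$ that is orthonormal for the inner product defined by $C$, and whose first $\dim\mathcal U_j$ vectors span $\mathcal U_j$ for each $j$. The $p_i$ basis vectors in $\mathcal U_i\setminus\mathcal U_{i-1}$ are said to have level $i$.

In this basis, the quadratic form $C$ is the identity. The form $C_{[j]}$ is diagonal, with entry one at the levels $i>j$ and zero elsewhere. Hence $q^{-1}\mathcal T(C)$ is diagonal, with entry $q^{-1}\sum_{j<i}w_j=q^{-i}$ at level $i$. Since $\operatorname{tr}(W_P^{-1}C)$ is unchanged by a simultaneous congruence of $W_P$ and $C$, it is at most $\sum_ip_iq^i=\beta(\lambda)$. ∎

The reweighting leaves the last term of (6) unchanged. It only changes the matrix $W_P$ against which this term is measured.

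### B. From Average Gain to Worst-Case Gain

If $X$ is the Lyapunov matrix of a randomly scheduled model, Lemma 3 bounds the average of $\|M_P(\rho)\|_F^2$. It remains to find a distribution whose average equals the maximum. This idea is borrowed from the Kiefer–Wolfowitz theorem on optimal designs [14]. Here the distribution is obtained from the standard fixed-point argument for variational inequalities [15].

**Theorem 4.** *Suppose that $\lambda_{\rm ms}<\lambda\le1$, which holds in particular if $\lambda_*<\lambda\le1$. Then there is an admissible $P$ such that*

$$\|M_P(\rho)\|^2\le\|M_P(\rho)\|_F^2<\beta(\lambda)\qquad\forall\rho\in\mathbb P.$$

*Proof.* For $\rho\in\mathbb P$, let $\mathcal L_\rho$ be the linear operator $X\mapsto A^\top(\rho)XA(\rho)$ on symmetric matrices. The convex hull $\mathfrak L$ of these operators is a compact convex subset of a finite-dimensional space.

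*Step 1: a Lyapunov matrix for each distribution.* Every $\mathcal L\in\mathfrak L$ equals $\mathbb E_\mu\mathcal L_\rho$ for a finitely supported $\mu$, and $\mathcal L^k(X)=\mathbb E_\mu\Phi_k^\top X\Phi_k$. The spectral radius of $\mathcal L$ is therefore at most $\lambda_{\rm ms}^2<q$. Consequently,

$$qX=\mathcal L(X)+I\tag{14}$$

has the unique solution $X=\sum_{k\ge0}q^{-k-1}\mathcal L^k(I)\succ0$. This solution is continuous in $\mathcal L$, because the operator $q-\mathcal L$ is invertible for every $\mathcal L\in\mathfrak L$.

By (6), $\mathcal L(X)\succeq\mathcal R(X)$, so

$$C=qX-\mathcal R(X)=\mathcal L(X)-\mathcal R(X)+I\succ0.$$

Lemma 3 thus provides an admissible $P=\mathcal T(X)$, which is also continuous in $\mathcal L$.

*Step 2: the average gain.* For $\mathcal L,\mathcal L'\in\mathfrak L$, define

$$f(\mathcal L,\mathcal L')=\operatorname{tr}\big(W_P^{-1}(\mathcal L'(X)-\mathcal R(X))\big),$$

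where $X$ and $P$ are the matrices belonging to $\mathcal L$. Lemma 3 gives

$$f(\mathcal L,\mathcal L)=\operatorname{tr}\big(W_P^{-1}(C-I)\big)<\beta(\lambda).\tag{15}$$

Moreover, since $H_P=H_X$ and $K_P=K_X$, equations (6) and (8) give $f(\mathcal L,\mathcal L_\rho)=\|M_P(\rho)\|_F^2$.

*Step 3: selecting the distribution.* Fix an inner product on the space of operators. The function $f(\mathcal L,\cdot)$ is affine, and its gradient $g(\mathcal L)$ is continuous in $\mathcal L$. Let $\Pi$ be the nearest-point projection onto $\mathfrak L$. By Brouwer's theorem, the continuous map $\mathcal L\mapsto\Pi(\mathcal L+g(\mathcal L))$ has a fixed point $\mathcal L_\circ\in\mathfrak L$.

The optimality condition of the projection reads $\langle g(\mathcal L_\circ),\mathcal L'-\mathcal L_\circ\rangle\le0$ for all $\mathcal L'\in\mathfrak L$. For the matrix $P$ belonging to $\mathcal L_\circ$, this and (15) yield

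$$\|M_P(\rho)\|_F^2=f(\mathcal L_\circ,\mathcal L_\rho)\le f(\mathcal L_\circ,\mathcal L_\circ)<\beta(\lambda)\qquad\forall\rho\in\mathbb P.\qquad∎$$

For a single output, the coefficient vectors with $\|M_P\|<1$ form an ellipsoid centered at $K_P$. These are the ellipsoids drawn inside the stability triangle in [3]. With $\lambda=1$, Theorem 4 says that the coefficient set of every stable model fits inside one of them after dilation by $\sqrt n$ about its center. For models with $\lambda_*<\lambda<1$, dilation by $\lambda/\sqrt{1-\lambda^2}$ suffices at every order.

### C. Optimality of the Gain Bound

The bound of Theorem 4 cannot be lowered for any $(F,G)$ or any $\lambda$, even in the spectral norm. This follows from the next theorem and the continuity of $\beta$.

**Theorem 5.** *For every pair $(F,G)$ as in Section II and every $\lambda>0$, there is a model (2) with finite $\mathbb P$ such that $\lambda_{\rm ms}=\lambda_*=\lambda$ and*

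$$\max_{\rho\in\mathbb P}\|M_P(\rho)\|^2\ge\beta(\lambda)\qquad\text{for every admissible }P.$$

*This inequality remains valid if any constant matrix is added to $K(\rho)$.*

*Proof.* By (9), $\|M_P(\rho)\|^2\le c$ is equivalent to $A^\top(\rho)PA(\rho)-\mathcal R(P)\preceq cW_P$. This condition, the rates and the numbers $p_j$ are invariant under changes of state coordinates, changes of basis of $\operatorname{im}G$, and replacement of $(F,K)$ by $(F-GK_1,K-K_1)$.

Hence $(F,G)$ may be taken in Brunovský form [16]. The state then has entries $x_{i,j}$ with $1\le i\le p$ and $1\le j\le n_i$, and

$$(Fx+Gv)_{i,1}=v_i,\qquad (Fx+Gv)_{i,j+1}=x_{i,j}\quad(j<n_i).$$

Exactly $p_j$ of the indices $i$ satisfy $n_i\ge j$. Model (1) is already in this form, with $x_{i,j}$ the $i$th output at lag $j$.

Let $\mathbb P$ consist of the triples $(i,j,s)$ with $s\in\{-1,1\}^p$, and set

$$A(i,j,s)\,x=Fx+\lambda^jx_{i,j}\,Gs.\tag{16}$$

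Each of these matrices has gain at most $\lambda$ in the norm $\max_{i,j}\lambda^j|x_{i,j}|$, so $\lambda_*\le\lambda$. For $i=j=s_1=1$, the entry $x_{1,1}$ is multiplied by $\lambda$, so $\lambda$ is an eigenvalue and $\lambda_{\rm ms}\ge\lambda$.

Now add any constant term $GJx$ to the right-hand side of (16). Let $P$ be admissible and put $c=\max_\rho\|M_P(\rho)\|^2$. The average over $s$ of the squared $P$-norm of the next state is

$$|Fx+GJx|_P^2+\lambda^{2j}x_{i,j}^2\operatorname{tr}H_P.$$

The first term is at least $|x|^2_{\mathcal R(P)}$ by (7). Therefore

$$\lambda^{2j}x_{i,j}^2\operatorname{tr}H_P\le c\,|x|^2_{W_P}\qquad\forall x,i,j,\tag{17}$$

and in particular $c>0$.

For $Z\succeq0$, let $\pi_{i,j}(Z)=\min\{|x|_Z^2:x_{i,j}=1\}$, and put $\pi_{i,n_i+1}=0$. If $x_{i,j}=1$ and $j<n_i$, then $(Fx+Gv)_{i,j+1}=1$ for every $v$. Thus $P=W_P+\mathcal R(P)$, (7) and (17) imply

$$\pi_{i,j}(P)\ge\pi_{i,j}(W_P)+\pi_{i,j+1}(P)\ge c^{-1}\lambda^{2j}\operatorname{tr}H_P+\pi_{i,j+1}(P).$$

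The $i$th diagonal entry of $H_P$ is at least $\pi_{i,1}(P)$. Summation over $j$ and $i$ gives $\operatorname{tr}H_P\ge c^{-1}\beta(\lambda)\operatorname{tr}H_P$, i.e., $c\ge\beta(\lambda)$. ∎

### D. The Exact Loss in Decay Rate

The function $\beta$ increases from $\beta(0)=0$ to $\beta(1)=d$. Hence there is a unique $\kappa\ge1$ with

$$\beta(1/\kappa)=\sum_{j=1}^np_j\kappa^{-2j}=1.\tag{18}$$

**Theorem 6.** *Every model (2) satisfies*

$$\lambda_{\rm ms}\le\lambda_*\le\lambda_{\rm q}\le\kappa\,\lambda_{\rm ms},\qquad\text{where }\ \kappa<\sqrt{p+1}.$$

*For every pair $(F,G)$ as in Section II, some model has $\lambda_*=1/\kappa$ and $\lambda_{\rm q}=1$. Thus $\kappa$ is exactly the largest value of $\lambda_{\rm q}/\lambda_*$.*

*Proof.* Let $\gamma>\kappa\lambda_{\rm ms}$. The matrices $A(\rho)/\gamma$ have the form (2) for the pair $(F/\gamma,G)$, which has the same subspaces (3). Their mean-square rate is below $1/\kappa$. By Theorem 4 with $\lambda=1/\kappa$ and Lemma 2, they are QS, so $\lambda_{\rm q}<\gamma$. Together with (5), this proves the chain of inequalities.

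If $\kappa>1$, then (18) gives $1<p\sum_{j\ge1}\kappa^{-2j}=p/(\kappa^2-1)$, so $\kappa<\sqrt{p+1}$. For $\kappa=1$ this is trivial.

Finally, the model of Theorem 5 with $\lambda=1/\kappa$ is not QS by Lemma 2. It therefore satisfies $1\le\lambda_{\rm q}\le\kappa\lambda_*=1$. ∎

For $n=1$ the matrices $A(\rho)$ are unstructured and $\kappa=\sqrt d$, which is the result of [6], [7]. For model (1) with fixed $p$, $\kappa$ increases to $\sqrt{p+1}$ as $n\to\infty$. Theorem 6 also shows that the worst independent random scheduling comes within the factor $\kappa$ of the worst scheduling overall.

## V. Application to Identification, Analysis and Control

This section first interprets Theorem 6 for identification and then establishes contribution C3.

### A. Models Covered by the Unconstrained Parameterization

By Theorem 6, a parameterization of all QS models, such as that of [3], contains every model of the same order with $\lambda_*<1/\kappa$. It misses some model with $\lambda_*=1/\kappa$. The table compares this threshold with the one implied by [6], [7] for a single output.

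| Order $n$ | 2 | 3 | 5 | 10 | 100 |
|---|---|---|---|---|---|
| Earlier threshold $1/\sqrt n$ | 0.707 | 0.577 | 0.447 | 0.316 | 0.100 |
| Exact threshold $1/\kappa$ | 0.786 | 0.737 | 0.713 | 0.707 | 0.707 |

For second-order models, as in the example of [3], $\kappa^2$ is the golden ratio. Above the threshold, the decay rate alone does not decide QS, and Theorem 4 bounds the gain that a stable model can require.

### B. Scheduling-Dependent Lyapunov Functions

Conservatism can be reduced by letting the Lyapunov matrix depend on $h\ge0$ consecutive scheduling values [17], [18]. Let $\lambda_h$ be the infimum of all $\gamma>0$ for which a continuous positive definite function $P$ on $\mathbb P^h$ satisfies

$$A^\top(\rho_0)P(\rho_1,\dots,\rho_h)A(\rho_0)\preceq\gamma^2P(\rho_0,\dots,\rho_{h-1})\tag{19}$$

for all $\rho_0,\dots,\rho_h\in\mathbb P$. The known guarantee for such conditions is $\lambda_h\le d^{1/(2h+2)}\lambda_*$, see [10]. The dependence on $d$ can be removed.

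**Theorem 7.** *Every model (2) satisfies*

$$\lambda_*\le\lambda_h\le\big(p(h+1)+1\big)^{1/(2h+2)}\lambda_*.\tag{20}$$

*The supremum of $\lambda_h/\lambda_*$ over the models (1) with $p$ outputs, any order and $\lambda_*>0$ is at least the root $\gamma_h>1$ of $\gamma^{2h}(\gamma^2-1)=p$. For fixed $p$ and $h\to\infty$, this supremum equals $1+(1+o(1))\frac{\ln h}{2h}$.*

*Proof.* *Upper bound.* Iterating (19) gives $\lambda_*\le\lambda_h$. By induction on $t$, the range of $\Phi_t-F^t$ lies in $\mathcal U_t$. The products $\Phi_{h+1}$ therefore have the form $F^{h+1}-G'K'$, where the columns of $G'$ are a basis of $\mathcal U_{h+1}$ and $K'$ is continuous on $\mathbb P^{h+1}$.

The matrix $G'$ has at most $p(h+1)$ columns. The pair $(F^{h+1},G')$ is controllable, because $\mathcal U_{h+1}+F^{h+1}\mathcal U_j=\mathcal U_{j+h+1}$. The true rate of the products is $\lambda_*^{h+1}$.

For any $\gamma$ above the right-hand side of (20), Theorem 6 thus yields $P_0\succ0$ with $\Phi_{h+1}^\top P_0\Phi_{h+1}\preceq\gamma^{2h+2}P_0$ for all products. Substitution shows that (19) holds for the usual choice

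$$P(\rho_0,\dots,\rho_{h-1})=\sum_{t=0}^h\gamma^{-2t}\Phi_t^\top P_0\Phi_t .$$

*Lower bound.* Take the IO model (16) with $\lambda=1$ and order $n>h$. Add one scheduling value with $K=0$, and let every triple $(i,j,s)$ with $j>n$ denote this value. The rate remains $\lambda_*=1$. Suppose that (19) holds.

Let $e_{i,j}$ be the unit vector of the entry $x_{i,j}$, with $e_{i,n+1}=0$. Define the random words

$$\sigma_{i,j}=\big((i,j,s^0),\dots,(i,j+h-1,s^{h-1})\big),$$

with independent uniform sign vectors $s^t$. Put $P_{i,j}=\mathbb E\,P(\sigma_{i,j})$ and $v_{i,j}=|e_{i,j}|^2_{P_{i,j}}$.

For $j\le n$, it holds that $A(i,j,s)e_{i,j}=e_{i,j+1}+\sum_ls_le_{l,1}$. Apply (19) to $(i,j,s)$ followed by $\sigma_{i,j+1}$, evaluate at $e_{i,j}$, and average over all signs. This gives

$$\gamma^2v_{i,j}\ge v_{i,j+1}+\sum_{l=1}^p|e_{l,1}|^2_{P_{i,j+1}}.\tag{21}$$

Next, start from $e_{l,1}$ and apply the word $\sigma_{i,j+1}$. At step $t=1,\dots,h$, the state is $e_{l,t}$ while the model reads lag $j+t\ne t$. The state is therefore only shifted, and it ends at $e_{l,h+1}$. Continue the scheduling signal with an independent copy of $\sigma_{l,h+1}$. Applying (19) $h$ times and averaging gives

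$$\gamma^{2h}|e_{l,1}|^2_{P_{i,j+1}}\ge v_{l,h+1}.\tag{22}$$

With $V=\sum_lv_{l,h+1}>0$, (21) and (22) yield $v_{i,j}\ge\gamma^{-2}v_{i,j+1}+\gamma^{-2h-2}V$. Iterating over $j=h+1,\dots,n$ and summing over $i$ gives

$$1\ge p\sum_{j=h+1}^n\gamma^{-2j}.$$

For any $\gamma<\gamma_h$, this fails when $n$ is large enough, which proves the lower bound.

*Asymptotics.* At $\gamma^2=\exp(c\ln h/h)$ with $0<c<1$, the quantity $\gamma^{2h}(\gamma^2-1)\sim c\,h^{c-1}\ln h$ tends to zero. Hence $\gamma_h\ge1+(1-o(1))\frac{\ln h}{2h}$, which matches (20). ∎

**Remark 8.** If $K(\mathbb P)$ is a polytope with $m$ vertices, the inequality for $P_0$ needs to be checked only on the $m^{h+1}$ vertex products, since the norm of a product is convex in each factor. For relative accuracy $\varepsilon\in(0,1)$, it suffices to take $h=O(\varepsilon^{-1}\ln(2p/\varepsilon))$. For fixed $p$ and $\varepsilon$, the true rate is thus approximated by linear matrix inequalities (LMIs) of size polynomial in both $m$ and $n$. The guarantees in [8]–[10] give only quasi-polynomial size when both grow.

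### C. Linear versus Nonlinear Feedback

When the past inputs are included in the state, as in [3], model (1) takes the form

$$x_{k+1}=A_\circ x_k+B_\circ u_k+G\,N(\rho_k)\begin{bmatrix}x_k\\u_k\end{bmatrix}.\tag{23}$$

Here $A_\circ$, $B_\circ$ and $G$ are constant, $G$ has $p$ columns, and $N$ is continuous on $\mathbb P$.

A *controller* is any sequence of maps $u_k=\psi_k(x_0,\rho_0,\dots,\rho_{k-1})$. This covers nonlinear, dynamic and adaptive feedback, but not feedback that uses the current value $\rho_k$. A controller *achieves rate* $\lambda>0$ if, for each $x_0$, $\lambda^{-k}x_k\to0$ uniformly over the scheduling signals. Nonlinear feedback is known to outperform linear feedback in robust stabilization [19]. The next theorem limits this advantage.

**Theorem 9.** *If some controller achieves rate $\lambda$ for (23), then there is a constant matrix $J$ such that the closed loop with $u_k=Jx_k$ has $\lambda_{\rm q}<\sqrt{p+1}\,\lambda$. No smaller factor is valid for all models (1) with $p$ outputs.*

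*Proof.* Dividing $A_\circ$, $B_\circ$ and $N$ by $\lambda$, and $x_k$ and $u_k$ by $\lambda^k$, reduces the first claim to $\lambda=1$. For $z=(x,u,v)$ with $v\in\mathbb R^p$, define

$$E_0z=x,\qquad E_1z=A_\circ x+B_\circ u+Gv,\qquad D(\rho)z=N(\rho)(x,u)-v.$$

The next state is $E_1z+GD(\rho)z$, whatever the value of $v$. Consider the following LMIs in $\Gamma\succ0$ and $Q\succ0$:

$$E_1\Gamma E_1^\top+GQG^\top\prec E_0\Gamma E_0^\top,\qquad D(\rho)\Gamma D^\top(\rho)\prec pQ\quad\forall\rho\in\mathbb P.\tag{24}$$

*Step 1: the LMIs are feasible.* Together with $\Gamma,Q\succ0$, they state that a compact family of linear functionals, indexed by unit vectors and by $\rho$, is positive at $(\Gamma,Q)$. If they are infeasible, the separation theorem places zero in the convex hull of this family. There are then points $\rho^1,\dots,\rho^r\in\mathbb P$ and matrices $X,Z_i,Y_1,Y_2\succeq0$, not all zero, such that

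$$E_0^\top XE_0+Y_1=E_1^\top XE_1+\sum_iD_i^\top Z_iD_i,\qquad p\sum_iZ_i+Y_2=G^\top XG,\tag{25}$$

where $D_i=D(\rho^i)$. If $X=0$, the second equation forces $Z_i=0$ and $Y_2=0$, and then the first forces $Y_1=0$. Hence $X\ne0$.

Let $H=G^\top XG$. By (25), the range of each $Z_i$ lies in that of $H$, so $Z_i\preceq\operatorname{tr}(H^+Z_i)H$. Also, $\sum_i\operatorname{tr}(H^+Z_i)\le\operatorname{rank}(H)/p\le1$. There is consequently a probability vector $\mu$ with $Z_i\preceq\mu_iH$ for all $i$.

Given any $(x,u)$, choose $v=\sum_i\mu_iN(\rho^i)(x,u)$, so that $\sum_i\mu_iD_iz=0$. The first equation in (25) gives

$$|x|_X^2\le|E_1z|_X^2+\sum_i\mu_i|GD_iz|_X^2=\sum_i\mu_i|E_1z+GD_iz|_X^2.$$

Draw the scheduling values independently from $\mu$. Under any controller, $(x_k,u_k)$ is independent of $\rho_k$, so $\mathbb E|x_k|_X^2$ is nondecreasing. For $Xx_0\ne0$, this contradicts the uniform convergence $x_k\to0$.

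*Step 2: a solution provides the feedback.* Let $\Sigma=E_0\Gamma E_0^\top\succ0$, $S=\Sigma^{1/2}$ and $T=\Gamma E_0^\top\Sigma^{-1}$. Then $E_0T=I$, so $Tx=(x,Jx,J_0x)$ for some matrices $J$ and $J_0$. A Schur complement gives $T\Sigma T^\top\preceq\Gamma$.

With $u=Jx$, the closed-loop matrix is $A_{\rm cl}(\rho)=E_1T+GD(\rho)T$, and

$$S^{-1}A_{\rm cl}(\rho)S=\begin{bmatrix}S^{-1}E_1TS&S^{-1}GQ^{1/2}\end{bmatrix}\begin{bmatrix}I\\Q^{-1/2}D(\rho)TS\end{bmatrix}.$$

By (24), the first factor has norm below one, and the second has norm below $\sqrt{1+p}$. Thus $P=\Sigma^{-1}$ certifies $\lambda_{\rm q}<\sqrt{p+1}$.

*Step 3: the factor is optimal.* Take the IO model (16) with $\lambda=1/\kappa$, and give it an input with $n_b=1$ and $b_0=I$. The controller $u=0$ achieves every rate above $1/\kappa$. Any feedback $u=Jx$ adds a constant to $K(\rho)$, so the closed loop has $\lambda_{\rm q}\ge1$ by Theorem 5 and Lemma 2. Finally, $\kappa\to\sqrt{p+1}$ as $n\to\infty$. ∎

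**Remark 10.** Steps 1 and 2 use neither the shift structure nor controllability. Without inputs, they prove $\lambda_{\rm q}\le\sqrt{p+1}\,\lambda_*$ for every compact set of real matrices whose differences have their ranges in a common $p$-dimensional subspace.

## VI. Conclusion

The worst-case conservatism of quadratic stability has been determined for discrete-time LPV-IO models under arbitrary scheduling in a compact set. A decay rate below $\lambda\le1$ guarantees a squared gain below $p(\lambda^2+\dots+\lambda^{2n})$ in the transformed coefficients of [3], and this bound is optimal. The resulting loss in decay rate stays below $\sqrt{p+1}$, however high the order.

Order-independent bounds also hold for scheduling-dependent Lyapunov functions and for robust linear state feedback. For Lyapunov functions with memory $h\ge1$, only the leading term of the worst-case error has been identified, and the exact constant remains open. Scheduling signals with a bounded rate of variation are not covered.
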